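\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{A Simpler Proof of the Regret Bounds for\\ Online Convex Optimization with Unbounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization (OCO) with unbounded memory, each loss is a function of all the decisions made so far. \citet{kumar2023} showed that the worst-case policy regret is of order $\sqrt{H_pT}$, where $H_p$ is the $p$-effective memory capacity. Their lower bound cuts time into blocks, fits the losses to the blocks, and estimates the benchmark by Khintchine's inequality. We give a short, self-contained proof of both bounds. The new part is the lower bound. The adversary hides a unit vector, reveals one coordinate per round, and charges the distance to that vector's history on the revealed coordinates. The benchmark then has zero loss, and the learner's loss is bounded by the triangle inequality. One construction gives the tight rates for finite and discounted memory, for every $p\ge1$. The upper bound, with its original constants, takes one norm inequality and one telescoping sum.
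\end{abstract}

\section{Introduction}

A decision often has consequences after the round in which it is made. An input to a dynamical system, for instance, affects every later state. Online convex optimization (OCO)~\citep{zinkevich2003} models repeated decisions against adversarial convex losses, but it charges each decision only once. \citet{anava2015} let the loss depend on the last $m$ decisions, and \citet{kumar2023} let it depend on all of them through a history that evolves linearly.

The main result of \citet[Theorems 3.1 and 3.2]{kumar2023} is that follow-the-regularized-leader (FTRL) has policy regret $O(\sqrt{H_pT})$, and that no algorithm does better in the worst case. Their proof of the upper bound passes through several lemmas and treats two kinds of dynamics separately. Their lower bound uses a block construction that is designed and analyzed once for finite memory and again for discounted memory. We show that much of this work can be avoided.

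\paragraph{Contributions.}
We reprove both bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}) without using any earlier regret bound. Our main contribution is a different argument for the lower bound. If a unit vector is revealed over $T$ rounds, one coordinate at a time, then a decision of age $k$ was made without knowing $k+1$ of the coordinates now visible. On average it therefore misses the vector by at least $\sqrt{(k+1)/T}$. This observation gives a lower bound for any profile of memory decay (Theorem~\ref{thm:profile}). It recovers the lower bounds of \citet{kumar2023}, and it extends their discounted bound from $p=2$ and $\rho\ge\frac12$ to all $p\ge1$ and $\rho\in(0,1)$. For the upper bound we shorten the known strategy and claim no new method.

\paragraph{Related work.}
The closest work is \citet{kumar2023}. The framework and the two main statements are theirs, as is the principle that a lower bound should penalize decisions that can no longer be revised. Controlling policy regret through slowly moving iterates is due to \citet{anava2015}. We telescope the optimal values of the FTRL objectives as in the Strong FTRL Lemma of \citet{mcmahan2017}. Other analyses reduce bounded memory to movement costs~\citep{zhao2023,qiu2026} or to delayed feedback~\citep{abdullah2026}. These aim at dynamic regret and use different algorithms.

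Repeating a random loss over a block of rounds is the usual route to lower bounds for delayed feedback~\citep{weinberger2002,shamir2017} and limited switching~\citep{altschuler2018}. We start from another classical example: a target with coordinates $\pm1/\sqrt T$ that are exposed one by one. It is familiar from the tightness of the Perceptron mistake bound~\citep[Chapter 9]{shalev2014}, and exposing one coordinate per step is also standard in oracle complexity~\citep{nemirovski1983}. We are not aware of an earlier use of it to obtain the dependence of policy regret on memory. An optional variant in Appendix~\ref{app:interval} uses random hyperplane rounding~\citep{goemans1995}.

\section{Framework}\label{sec:framework}

We recall the model of \citet{kumar2023} and isolate the one property of histories that the upper bound needs.

\paragraph{Notation.}
We write $\|\cdot\|$ for the norm of a vector in its own space and for operator norms. A function $G$ on a convex set is $\mu$-strongly convex if, for all $\lambda\in[0,1]$,
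\[
G((1-\lambda)x'+\lambda x)\le(1-\lambda)G(x')+\lambda G(x)-\tfrac\mu2\lambda(1-\lambda)\|x-x'\|^2 .
\]
When $x'$ minimizes $G$, letting $\lambda\downarrow0$ gives \emph{quadratic growth}: $G(x)-G(x')\ge\frac\mu2\|x-x'\|^2$.

\subsection{Setup}

An instance $(\calX,\calH,A,B)$ consists of a closed convex subset $\calX$ of a Hilbert space $\calW$, a Banach space $\calH$, and linear operators $A:\calH\to\calH$ and $B:\calW\to\calH$. An oblivious adversary fixes losses $f_1,\dots,f_T:\calH\to\R$. In round $t$ the learner plays $x_t\in\calX$ and pays $f_t(h_t)$, where $h_0=0$ and $h_t=Ah_{t-1}+Bx_t$. The learner's history and the history of a constant decision $u$ are thus
\[
h_t=\sum_{k=0}^{t-1}A^kBx_{t-k}\qquad\text{and}\qquad h_t^u=\sum_{k=0}^{t-1}A^kBu .
\]

\begin{definition}[Policy Regret]
Let $\tilde f_t(u)=f_t(h_t^u)$. An algorithm $\calA$ has policy regret
$R_T(\calA)=\sum_{t=1}^Tf_t(h_t)-\min_{u\in\calX}\sum_{t=1}^T\tilde f_t(u)$.
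\end{definition}

\begin{definition}[Linear Sequence Dynamics]
Let $p\ge1$, $\xi_0=1$ and $\xi_k\ge0$. An instance has linear sequence dynamics with the $\xi$-weighted $p$-norm if $\calH$ is the space of sequences $y=(y_0,y_1,\dots)$ in $\calW$, of a given finite or infinite length, with $\|y\|^p=\sum_k(\xi_k\|y_k\|)^p<\infty$, and
\[
Bx=(x,0,0,\dots),\qquad Ay=(0,A_0y_0,A_1y_1,\dots)
\]
for linear operators $A_k$ on $\calW$. We call $y_k$ the $k$-th \emph{slot} of $y$.
\end{definition}

\begin{definition}[$p$-Effective Memory Capacity]
$H_p=\big(\sum_{k\ge0}k^p\|A^k\|^p\big)^{1/p}$.
\end{definition}

To treat all instances together, we let $p$ be either $1$, which is always allowed, or the exponent of the linear sequence dynamics when there is one.

\subsection{Assumptions}

\begin{enumerate}[label=\textbf{A\arabic*},itemsep=0pt]
\item The learner is given $A$ and $B$, and sees $f_t$ after playing $x_t$.
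\item $\|B\|\le1$.
\item Each $\tilde f_t$ is convex. (This holds whenever $f_t$ is convex.)
\item Each $f_t$ is $L$-Lipschitz.
\item $H_p<\infty$.
\end{enumerate}

\begin{lemma}\label{lem:norm}
For any finitely many $z_0,z_1,\ldots\in\calW$,
\[
\Big\|\sum_kA^kBz_k\Big\|\le\Big(\sum_k\|A^k\|^p\|z_k\|^p\Big)^{1/p}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:framework}. Taking every $z_k=x-x'$ shows that the $\tilde f_t$ have a common Lipschitz constant $\tilde L$ with
\begin{equation}\label{eq:ltilde}
\tilde L\le L\Big(\sum_{k\ge0}\|A^k\|^p\Big)^{1/p}\le L(1+H_p).
\end{equation}
From now on $\tilde L$ is any such constant.

\subsection{Special Cases}

\paragraph{Scalar dynamics.}
We call linear sequence dynamics \emph{scalar} if $A_k=\rho_kI$ for numbers $\rho_k\ge0$. Their \emph{profile} is $a_k=\xi_k\rho_0\cdots\rho_{k-1}$, with $a_k=0$ if there is no slot $k$. By the definition of the norm,
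\begin{equation}\label{eq:scalar}
\Big\|\sum_kA^kBz_k\Big\|=\Big(\sum_ka_k^p\|z_k\|^p\Big)^{1/p}.
\end{equation}

\paragraph{Finite and discounted memory.}
Both are scalar, with all $\xi_k=1$ and $\|A^k\|=a_k$. Finite memory of length $m$ has $m$ slots and $\rho_k=1$, so $a_k=1$ for $k<m$. Discounted memory has infinitely many slots and $\rho_k=\rho\in(0,1)$, so $a_k=\rho^k$. Define the \emph{time scale} $\tau$ to be $m$ in the first case and $1/(1-\rho)$ in the second. In both cases $a_k\le1$, $\sum_ka_k=\tau$, $ka_k\le\tau$ and $\sum_kka_k\le\tau^2$. Hence
\begin{equation}\label{eq:tau}
\tilde L\le L\tau^{1/p}\qquad\text{and}\qquad H_p\le\tau^{1+1/p}.
\end{equation}

\section{Regret Analysis}\label{sec:regret}

Given a regularizer $R:\calX\to\R$ and a step size $\eta>0$, \texttt{FTRL} plays
\[
x_t\in\argmin_{x\in\calX}G_t(x),\qquad G_t=\frac R\eta+\sum_{s=1}^{t-1}\tilde f_s .
\]
As usual, the minimizers are assumed to exist, which is automatic when $R$ is strongly convex and lower semicontinuous. The upper bounds below are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

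\begin{theorem}[{\citealp[Theorem 3.1]{kumar2023}}]\label{thm:upper}
Let $R$ be $\alpha$-strongly convex with $|R(x)-R(x')|\le D$ on $\calX$. For every instance and every $\eta>0$,
\[
R_T(\texttt{FTRL})\le\frac D\eta+\eta\frac{T\tilde L^2}\alpha+\eta\frac{TL\tilde LH_p}\alpha .
\]
For $\eta=\sqrt{\frac{\alpha D}{T\tilde L(LH_p+\tilde L)}}$ the right side equals $2\sqrt{\frac D\alpha T\tilde L(LH_p+\tilde L)}$.
\end{theorem}

This is $O\big(\sqrt{(D/\alpha)TL\tilde LH_p}\big)$ when $\tilde L=O(LH_p)$, which by~\eqref{eq:ltilde} holds once $H_p=\Omega(1)$. The original $O(\cdot)$ form tacitly needs this proviso too, since memoryless OCO has $H_p=0$. The next theorem gives the matching lower bound.

\begin{theorem}[{\citealp[Theorem 3.2]{kumar2023}}]\label{thm:lower}
For every $p\ge1$ there are an instance with linear sequence dynamics with the $p$-norm, and a distribution over sequences of convex $L$-Lipschitz losses, such that every algorithm $\calA$ has
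\[
\E R_T(\calA)\ge\tfrac14\sqrt{TL\tilde LH_p}.
\]
One may take finite memory of any length $m\le T$ over the unit ball of $\ell^2$.
\end{theorem}

The algorithm may be randomized. As in the original proof, the losses are drawn before play, so for each algorithm some fixed sequence forces the bound. On the unit ball, $R=\frac12\|\cdot\|^2$ has $D/\alpha=\frac12$, so for $m\ge2$ the two theorems agree up to an absolute constant. We deduce Theorem~\ref{thm:lower} from a bound that holds for every profile.

\begin{theorem}\label{thm:profile}
Let $\calX$ be the unit ball of $\ell^2$, and let the dynamics be scalar with profile $(a_k)$. There is a distribution over sequences of convex $L$-Lipschitz losses such that every algorithm $\calA$ has
\[
\E R_T(\calA)\ge\frac L{\sqrt T}\sum_{t=1}^TM_t,\qquad\text{where}\quad M_t=\Big(\sum_{k=0}^{t-1}\big(a_k\sqrt{k+1}\big)^p\Big)^{1/p}.
\]
\end{theorem}

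Here is the whole construction. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_T$. Let $P_t$ keep the first $t$ coordinates of a vector in $\ell^2$ and set the rest to zero, and let it act on histories slot by slot. Put
\begin{equation}\label{eq:loss}
u=\frac{(\epsilon_1,\dots,\epsilon_T,0,0,\dots)}{\sqrt T},\qquad f_t(h)=L\,\big\|P_t(h-h_t^u)\big\| .
\end{equation}
Playing $u$ costs nothing. The learner's old decisions, however, are tested on coordinates that were revealed after those decisions were made (Figure~\ref{fig:lower}).

\begin{figure}[ht]
\[
\begin{array}{l|ccccccc|c}
\text{coordinate}&1&2&3&4&5&6&7&\text{expected error}\\\hline
x_5\ (\text{age }0)&\circ&\circ&\circ&\circ&\bullet&\cdot&\cdot&\ge\sqrt{1/7}\\
x_4\ (\text{age }1)&\circ&\circ&\circ&\bullet&\bullet&\cdot&\cdot&\ge\sqrt{2/7}\\
x_3\ (\text{age }2)&\circ&\circ&\bullet&\bullet&\bullet&\cdot&\cdot&\ge\sqrt{3/7}
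\end{array}
\]
\caption{The loss $f_5$ for $T=7$ and $m=3$. A tested coordinate of $u$ was either known ($\circ$) or unknown ($\bullet$) when the decision was made. Coordinates $6$ and $7$ are not yet tested.}
\label{fig:lower}
\end{figure}

\paragraph{Specialization to finite and discounted memory.}
In both cases the rate is $L\tau^{\frac12+\frac1p}\sqrt T$. For $p=2$ this reads $Lm\sqrt T$ and $L\sqrt T/(1-\rho)$ respectively.

\begin{corollary}\label{cor:upper}
For finite or discounted memory with time scale $\tau$, the tuned algorithm of Theorem~\ref{thm:upper} has $R_T(\texttt{FTRL})\le L\tau^{\frac12+\frac1p}\sqrt{8DT/\alpha}$.
\end{corollary}

\begin{corollary}\label{cor:lower}
For finite or discounted memory with time scale $\tau\le T$ over the unit ball of $\ell^2$, the losses~\eqref{eq:loss} force $\E R_T(\calA)\ge cL\tau^{\frac12+\frac1p}\sqrt T$ for every $\calA$. Here $c=\frac14$ for finite memory and $c=\frac1{24}$ for discounted memory.
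\end{corollary}

\paragraph{Comparison of lower bound with prior work.}
The proof in \citet[Appendix D]{kumar2023} chooses a block length to suit the dynamics, and selects the decisions that enter $f_t$ according to the position of $t$ in its block. It then checks Lipschitz continuity by H\"older's inequality, solves for the best fixed decision, and bounds its loss by Khintchine's inequality. None of these steps arises for~\eqref{eq:loss}. There is no parameter to choose, a distance is automatically Lipschitz, and the benchmark's loss is zero.

The losses~\eqref{eq:loss} are nonlinear and use $T$ coordinates, which the framework and the original statements permit. The original construction has the further feature of using linear losses on $[-1,1]$. Appendix~\ref{app:interval} recovers this feature at the cost of a factor $2/\pi$, still without blocks or Khintchine's inequality.

\paragraph{Comparison of upper bound with prior work.}
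The proof in \citet[Appendices A--C]{kumar2023} combines a be-the-leader induction with a stability estimate. It then compares histories once for general dynamics and once for sequence dynamics, using a lemma on the products $\xi_k\|A_{k-1}\cdots A_0\|$. Here one chain of inequalities gives both the stability and the telescoping term. Lemma~\ref{lem:norm} covers both kinds of dynamics, and the weights $\xi_k$ and operators $A_k$ never enter the calculation.

\section{Conclusion}

Both bounds come from asking how far a decision of age $k$ lies from a reference point. For FTRL it lies within $k\eta\tilde L/\alpha$ of the current decision. For any algorithm it lies, on average, at least $\sqrt{(k+1)/T}$ from a gradually revealed target. The resulting bounds match for finite and discounted memory. For heavy-tailed profiles they can differ, and we leave open whether Theorem~\ref{thm:profile} gives the minimax rate for every profile.

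\appendix

\section*{Organization of the Appendix}
\begin{itemize}[itemsep=0pt]
\item Appendix~\ref{app:framework} proves the norm inequality of Section~\ref{sec:framework}.
\item Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:profile}, Corollary~\ref{cor:lower} and Theorem~\ref{thm:lower}. It ends with the variant on an interval, on which nothing else depends.
\end{itemize}

\section{Framework}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We have $\|\sum_kA^kBz_k\|^p\le\sum_k\|A^kBz_k\|^p$. For $p=1$ this is the triangle inequality. For linear sequence dynamics it is an equality, because $A^kBz_k$ vanishes outside slot $k$. Finally, $\|A^kBz_k\|\le\|A^k\|\|z_k\|$ by \textbf{A2}.
\end{proof}

\section{Regret Analysis: Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
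Let $V_t=G_t(x_t)=\min_\calX G_t$ for $t\le T+1$. Let $d_t=\|x_{t+1}-x_t\|$ and $\delta=\eta\tilde L/\alpha$. Each $G_t$ is $(\alpha/\eta)$-strongly convex, so
\[
\frac\alpha{2\eta}d_t^2\;\le\;\underbrace{G_{t+1}(x_t)-G_{t+1}(x_{t+1})}_{=\;\tilde f_t(x_t)+V_t-V_{t+1}}\;\le\;\tilde Ld_t-\frac\alpha{2\eta}d_t^2 .
\]
The left inequality is quadratic growth of $G_{t+1}$. For the right one, write $G_{t+1}=\tilde f_t+G_t$ and use Lipschitz continuity of $\tilde f_t$ and quadratic growth of $G_t$.

Comparing the two ends gives $d_t\le\delta$. So the middle term is at most $\tilde L\delta$, and $\|x_{t-k}-x_t\|\le k\delta$. By \textbf{A4} and Lemma~\ref{lem:norm},
\[
f_t(h_t)\le\tilde f_t(x_t)+L\Big\|\sum_{k=0}^{t-1}A^kB(x_{t-k}-x_t)\Big\|\le V_{t+1}-V_t+\tilde L\delta+LH_p\delta .
\]
Now sum over $t$. For every $u\in\calX$ we have $V_{T+1}-V_1\le G_{T+1}(u)-R(x_1)/\eta\le\sum_t\tilde f_t(u)+D/\eta$. Hence $R_T(\texttt{FTRL})\le D/\eta+T\delta(\tilde L+LH_p)$, which is the stated bound.
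\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
By~\eqref{eq:tau} and $\tau\ge1$, we have $\tilde L(LH_p+\tilde L)\le2L^2\tau^{1+2/p}$. Substitute this into Theorem~\ref{thm:upper}.
\end{proof}

\section{Regret Analysis: Lower Bounds}\label{app:lower}

We prove the bound for a general profile first, and then evaluate it.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Take $u$ and $f_t$ from~\eqref{eq:loss}. The map $P_t$ is linear and does not increase norms, so $f_t$ is convex and $L$-Lipschitz. Since $f_t\ge0$, $u\in\calX$ and $\tilde f_t(u)=0$, the regret equals $\sum_tf_t(h_t)$.

The dynamics are scalar, so $P_tA^kB=A^kBP_t$. Thus the function $f_t$ depends on $u$ only through $\epsilon_1,\dots,\epsilon_t$, and by~\eqref{eq:scalar},
\begin{equation}\label{eq:slots}
f_t(h_t)=L\Big(\sum_{k=0}^{t-1}a_k^p\,\|P_t(x_{t-k}-u)\|^p\Big)^{1/p}.
\end{equation}

Fix $k<t$ and put $s=t-k$. Write $P_t(x_s-u)=y-v$, where
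\[
y=P_tx_s-P_{s-1}u,\qquad v=P_tu-P_{s-1}u .
\]
The decision $x_s$ is made after seeing only $f_1,\dots,f_{s-1}$, so $y$ is determined by $\epsilon_1,\dots,\epsilon_{s-1}$ and the algorithm's own randomness. Negating $\epsilon_s,\dots,\epsilon_t$ therefore fixes $y$ and negates $v$, and it preserves the distribution of the signs. By the triangle inequality,
\[
\E\|y-v\|=\tfrac12\,\E\big[\|y-v\|+\|y+v\|\big]\ge\E\|v\|=\sqrt{(k+1)/T}.
\]
Applying $\E\|Z\|_p\ge\|\E Z\|_p$ to the vector of slot errors in~\eqref{eq:slots} gives $\E f_t(h_t)\ge LM_t/\sqrt T$. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Let $\beta=\frac12+\frac1p\le\frac32$. For finite memory put $n=\min(t,m)$, so that $n\ge mt/T$. Comparing sums with integrals and using $1+\frac p2\le(\frac32)^p$, we get
\[
M_t=\Big(\sum_{j=1}^nj^{p/2}\Big)^{1/p}\ge\tfrac23n^\beta,\qquad
\sum_{t=1}^TM_t\ge\tfrac23m^\beta\sum_{t=1}^T(t/T)^\beta\ge\tfrac23\cdot\tfrac25\,m^\beta T\ge\tfrac14m^\beta T .
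\]
Theorem~\ref{thm:profile} now gives the claim.

For discounted memory put $m=\lceil\tau/2\rceil\le T$. For $k<m$ we have $\rho^k\ge1-k/\tau\ge\frac12$. So each $M_t$ is at least half its value for finite memory of length $m$, and $\sum_tM_t\ge\frac18(\tau/2)^\beta T\ge\frac1{24}\tau^\beta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For finite memory,~\eqref{eq:tau} gives $\sqrt{L\tilde LH_p}\le Lm^{\frac12+\frac1p}$. Apply Corollary~\ref{cor:lower}.
\end{proof}

\subsection{Linear Losses on an Interval}\label{app:interval}

Rounding the target and its pieces to signs with a random hyperplane moves the construction to one dimension.

\begin{theorem}
For $\calX=[-1,1]$ and scalar dynamics, there is a distribution over sequences of linear $L$-Lipschitz losses such that every algorithm has $\E R_T(\calA)\ge\frac2\pi\cdot\frac L{\sqrt T}\sum_{t=1}^TM_t$. Hence Corollary~\ref{cor:lower} and Theorem~\ref{thm:lower} also hold on $[-1,1]$ with linear losses, with their constants multiplied by $2/\pi$.
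\end{theorem}

\begin{proof}
Let $g\in\R^T$ be a standard Gaussian vector, let $\sigma_{s,t}=\sgn(g_s+\dots+g_t)$, and let $u=\sigma_{1,T}$. For each $t$, choose a nonnegative vector $(c_{t,k})_{k<t}$, of norm $1$ in the dual of the $p$-norm, with $\sum_kc_{t,k}a_k\sqrt{k+1}=M_t$. Summing over the slots that exist, define
\[
f_t(y)=-L\sum_{k<t}c_{t,k}\,\sigma_{t-k,t}\,\xi_ky_k,\qquad\text{so that}\qquad
f_t(h_t)=-L\sum_{k<t}c_{t,k}\,a_k\,\sigma_{t-k,t}\,x_{t-k}.
\]
This loss is $L$-Lipschitz by H\"older's inequality, and it depends only on $g_1,\dots,g_t$. So $x_s$ is independent of $\sigma_{s,t}$, which has mean zero, and $\E f_t(h_t)=0$.

The signs $\sigma_{t-k,t}$ and $u$ are those of the inner products of $g$ with two vectors at an angle $\theta$, where $\cos\theta=\sqrt{(k+1)/T}$. The projection of $g$ onto their plane has a uniform direction, so the signs differ with probability $\theta/\pi$. Therefore
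\[
\E[\sigma_{t-k,t}\,u]=\tfrac2\pi\big(\tfrac\pi2-\theta\big)\ge\tfrac2\pi\cos\theta,
\qquad\text{and so}\qquad
\E\tilde f_t(u)\le-\tfrac2\pi LM_t/\sqrt T .
\]
The claim follows because $R_T(\calA)\ge\sum_t\big(f_t(h_t)-\tilde f_t(u)\big)$.
\end{proof}

\end{document}
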